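\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}

\title{Exact Function Spaces and Universally Consistent\\ Neural Network Estimation for R\'enyi Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The R\'enyi--Donsker--Varadhan formula of Birrell, Dupuis, Katsoulakis, Rey-Bellet and Wang expresses $R_\alpha(Q\|P)$ as a supremum over any function space containing the bounded measurable, or bounded Lipschitz, functions. We replace this hypothesis with a necessary and sufficient one, for every real order and with unbounded functions allowed. For convex spaces the condition has a dual form: if $0\le\alpha\le1$ the space must separate all pairs of measures, while for other orders separation is needed only off small exceptional sets. The orders at which a linear space yields the formula for all $Q,P$ form one of exactly four sets. For example, polynomials, and trigonometric polynomials with very sparse spectrum, yield it precisely when $\alpha\notin[0,1]$. We then determine all sequences of widths and clipping levels for which the estimator built from shallow ReLU networks is consistent for every pair of distributions on $\R^m$. When $0<\alpha<1$ and $m\ge2$, no clipping is needed, and the width must tend to infinity and be $o(n/\log n)$.
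\end{abstract}

\section{Introduction}

R\'enyi divergences measure the discrepancy between two probability measures in hypothesis testing, in coding theory \cite{vEH}, and in the auditing of differential privacy \cite{KVA}. In many applications the measures are known only through samples. A common approach is then to write the divergence as a supremum of expectations and to optimize an empirical version over a family of neural networks \cite{NWJ,MINE,SG}.

For R\'enyi divergences this approach rests on a theorem of Birrell, Dupuis, Katsoulakis, Rey-Bellet and Wang \cite[Theorem 3.1]{BDKRW}. For $\alpha\neq0,1$ it states that
\begin{align}\label{eq:intro}
R_\alpha(Q\|P)=\sup_{g\in\Gamma}\left\{\frac1{\alpha-1}\log\int e^{(\alpha-1)g}dQ-\frac1\alpha\log\int e^{\alpha g}dP\right\}
\end{align}
whenever $\Gamma$ contains all bounded measurable functions or, on a metric space, all bounded Lipschitz functions. The spaces used in computation, such as networks, polynomials and Fourier features, satisfy neither hypothesis. Lemma 4.3 of \cite{BDKRW} reaches some of them through dominated approximation and exponential moment assumptions on $Q$ and $P$.

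In this work we determine the spaces $\Gamma$ for which \eqref{eq:intro} holds for all $Q$ and $P$. Theorem \ref{thm:main} gives a necessary and sufficient condition for an arbitrary set of measurable functions, and dual conditions for convex sets. Unlike the sufficient conditions above, the answer depends on $\alpha$. For a linear space, the set of orders at which the formula always holds is one of
\begin{align}\label{eq:four}
\emptyset,\qquad \R\setminus[0,1],\qquad \R\setminus(0,1),\qquad \R,
\end{align}
and all four occur (Corollary \ref{cor:four}); here the orders $0$ and $1$ refer to the Donsker--Varadhan formula. In particular, a linear space of bounded functions can compute every R\'enyi divergence of order $\alpha>1$ even though there are two distinct measures under which each of its members has the same mean.

We next study \eqref{eq:intro} with empirical measures and a space that grows with the sample size $n$. Theorem \ref{thm:consistency} gives conditions for consistency that do not involve $Q$ or $P$. For shallow ReLU networks with unrestricted weights, Theorem \ref{thm:NN} gives conditions on the width and the clipping level that are both necessary and sufficient. These again distinguish the cases $0<\alpha<1$, $\alpha\in\{0,1\}$ and $\alpha\notin[0,1]$. Examples are in Section \ref{sec:examples}, and the proofs of the theorems are in Section \ref{sec:proofs}.

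\subsection{Related Work}

Divergences restricted to a convex class of test functions have infimal-convolution representations; see \cite{LC,DM,fGamma}. These lead to sufficient conditions, in terms of measure-determining classes, for recovering the unrestricted divergence. The closest result for R\'enyi divergences is in \cite{FSR}. It concerns a different, convex-conjugate objective on a compact metric space, and recovers $R_\alpha$ from the dilates of a suitable determining convex class of continuous functions. Our Corollary \ref{cor:bounded} is a close relative of these results. To our knowledge, the characterization for general spaces, the dual criterion for $\alpha>1$, and the classification \eqref{eq:four} are new.

Approximation by shallow networks on noncompact domains is studied in \cite{Hornik,vN,CP}. We use only a theorem of Hornik \cite{Hornik}, and claim no new approximation theorem for networks.

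Sreekumar and Goldfeld \cite{SG} obtain consistency and rates for neural estimators of several $f$-divergences, with bounded parameters and under regularity or tail assumptions. For R\'enyi divergences, Sreekumar and Kato \cite{SK} prove deviation inequalities for neural estimators when the likelihood ratio is bounded. Kim, Varshney and Alabi \cite{KVA} give upper and lower sample complexity bounds for the objective over a fixed, uniformly bounded class. Our question is different: we ask which estimators converge to the true divergence for every pair, and we do not give rates. Clipping was proposed for variance reduction in \cite{SE}, and a $\log n$ barrier for distribution-free lower confidence bounds appears in \cite{MS}. A width of order $o(n/\log n)$ is a classical sufficient condition in classification \cite{FL}. Borrowed proof techniques are credited where they are used.

\section{Background on R\'enyi Divergences}

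Let $(\Omega,\M)$ be a measurable space. We write $\mathcal P(\Omega)$ for its probability measures, $\M(\Omega)$ for its real-valued measurable functions, and $\M_b(\Omega)$ for the bounded ones. If $Q,P\in\mathcal P(\Omega)$ have densities $q,p$ with respect to a common measure $\lambda$, and $\alpha>0$, $\alpha\ne1$, then
\begin{align}
R_\alpha(Q\|P)=\frac1{\alpha(\alpha-1)}\log\int_{p>0}q^\alpha p^{1-\alpha}d\lambda,
\end{align}
except that $R_\alpha(Q\|P)=\infty$ if $\alpha>1$ and $Q\not\ll P$. We let $R_1=R$ be the Kullback--Leibler divergence, and put $R_\alpha(Q\|P)=R_{1-\alpha}(P\|Q)$ for $\alpha\le0$. This symmetry then holds for every real $\alpha$. The normalization is that of \cite{BDKRW}.

To treat all orders together, set
\begin{align}
\chi_s(x)=\int_0^xe^{sy}dy,\qquad \Lambda^\mu_s[g]=\frac1s\log\int e^{sg}d\mu\quad(s\neq0),\qquad\Lambda_0^\mu[g]=\int g\,d\mu .
\end{align}
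Each $\chi_s$ is strictly increasing, and $\int\chi_s(g)d\mu=\chi_s(\Lambda^\mu_s[g])$. Call $g$ \emph{admissible} for $(Q,P)$ if $\chi_{\alpha-1}(g)\in L^1(Q)$ and $\chi_\alpha(g)\in L^1(P)$. The objective functional is
\begin{align}
J_\alpha^{Q,P}[g]=\Lambda^Q_{\alpha-1}[g]-\Lambda_\alpha^P[g]
\end{align}
for admissible $g$, and $-\infty$ otherwise. It is unchanged when a constant is added to $g$, and
\begin{align}\label{eq:sym}
J_\alpha^{Q,P}[g]=J_{1-\alpha}^{P,Q}[-g].
\end{align}

We take as known that, for all $\alpha\in\R$ and $Q,P\in\mathcal P(\Omega)$,
\begin{align}\label{eq:known}
R_\alpha(Q\|P)=\sup_{g\in\M_b(\Omega)}J_\alpha^{Q,P}[g]=\sup_{g\in\M(\Omega)}J_\alpha^{Q,P}[g].
\end{align}
This is \cite[Theorem 3.1]{BDKRW} for $\alpha\ne0,1$. For $\alpha=0,1$ it is the Donsker--Varadhan formula \cite{DV,DE}, extended to unbounded admissible functions by truncation. A standard consequence is that if $R(\nu\|\lambda)<\infty$ and $e^g\in L^1(\lambda)$, then $g^+\in L^1(\nu)$ and
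\begin{align}\label{eq:entropy}
\int g\,d\nu\le R(\nu\|\lambda)+\log\int e^gd\lambda .
\end{align}

\section{Function Spaces for the R\'enyi Variational Formula}

\begin{definition}
A set $\Gamma\subset\M(\Omega)$ is {\bf $\alpha$-exact} if $R_\alpha(Q\|P)=\sup_{g\in\Gamma}J_\alpha^{Q,P}[g]$ for all $Q,P\in\mathcal P(\Omega)$.
\end{definition}

By \eqref{eq:known}, exactness passes to larger sets. By \eqref{eq:sym}, $\Gamma$ is $\alpha$-exact if and only if $-\Gamma$ is $(1-\alpha)$-exact, so negative orders reduce to orders above one. Our characterization uses the loss function
\begin{align}
\ell_\alpha(x)=\chi_\alpha(x)-\chi_{\alpha-1}(x)=\int_0^xe^{(\alpha-1)y}(e^y-1)\,dy ,
\end{align}
which vanishes at $0$ and increases as $x$ moves away from $0$ in either direction. For $\lambda\in\mathcal P(\Omega)$ and $E\in\M$ define
\begin{align}
\Gamma_\lambda=\{g\in\Gamma:\ell_\alpha(g)\in L^1(\lambda)\},\qquad
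\Gamma_{\lambda,E}=\{g\in\Gamma_\lambda: g\text{ is bounded below on }E^c\}.
\end{align}
For a class $\Gamma'$ write $W^{\Gamma'}(\mu,\nu)=\sup_{g\in\Gamma'}\{\int g\,d\mu-\int g\,d\nu\}$. The following is our main result. It is proved, with its corollaries, in Section \ref{sec:main_proof}.

\begin{theorem}[Characterization of Exact Function Spaces]\label{thm:main}
Let $\alpha\in\R$ and $\Gamma\subset\M(\Omega)$.
\begin{enumerate}
\item $\Gamma$ is $\alpha$-exact if and only if
\begin{align}\label{eq:approx}
\inf_{g\in\Gamma,\,c\in\R}\int\ell_\alpha(g+c-f)\,d\lambda=0
\end{align}
for all $\lambda\in\mathcal P(\Omega)$ and $f\in\M_b(\Omega)$. It is enough to let $f$ range over one $\alpha$-exact subset of $\M_b(\Omega)$.
\end{enumerate}
Suppose further that $\Gamma$ is convex and contains $0$.
\begin{enumerate}
\setcounter{enumi}{1}
\item If $0\le\alpha\le1$, then $\Gamma$ is $\alpha$-exact if and only if $W^{\Gamma_\lambda}(\mu,\nu)=\infty$ for every $\lambda\in\mathcal P(\Omega)$ and all distinct $\mu,\nu\in\mathcal P(\Omega)$ with bounded densities with respect to $\lambda$.
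\item If $\alpha>1$, then the following condition implies that $\Gamma$ is $\alpha$-exact, and is equivalent to it when $\M$ is countably generated. For all $\lambda\in\mathcal P(\Omega)$ and $\delta>0$ there is $E\in\M$ with $\lambda(E)<\delta$ such that $W^{\Gamma_{\lambda,E}}(\mu,\nu)=\infty$ for all distinct $\mu,\nu\in\mathcal P(\Omega)$ satisfying
\begin{align}\label{eq:pairs}
\mu(E)=0,\qquad R(\mu\|\lambda)<\infty,\qquad R(\nu\|\lambda)<\infty .
\end{align}
\end{enumerate}
\end{theorem}

The differences defining $W$ make sense. In part 2 we have $\Gamma_\lambda\subset L^1(\lambda)$. In part 3, \eqref{eq:entropy} shows that $\int g\,d\mu$ is finite and $\int g\,d\nu\in[-\infty,\infty)$.

A class of bounded functions is \emph{determining} if no two distinct probability measures give the same integral to each of its members.

\begin{corollary}[Bounded Test Functions]\label{cor:bounded}
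Let $\Gamma$ be a linear subspace of $\M_b(\Omega)$. If $\Gamma$ is determining, then it is $\alpha$-exact for every $\alpha\in\R$. Otherwise it is not $\alpha$-exact for any $\alpha\in[0,1]$.
\end{corollary}

\begin{corollary}[Dependence on the Order]\label{cor:four}
If $\Gamma\subset\M(\Omega)$ is closed under multiplication by real scalars, then $\{\alpha:\Gamma\text{ is $\alpha$-exact}\}$ is one of the four sets in \eqref{eq:four}. Each of the four arises from some linear space.
\end{corollary}

We draw attention to three points.
\begin{enumerate}
\item The bounded Lipschitz functions on a metric space are determining. Corollary \ref{cor:bounded} therefore contains the metric space statement of \cite[Theorem 3.1]{BDKRW}, and it needs no topology.
\item For $\alpha>1$ the loss is bounded on the negative half-line:
\begin{align}\label{eq:neg}
\ell_\alpha(x)\le\min\left\{|x|,\frac1{\alpha(\alpha-1)}\right\},\qquad x\le0 .
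\end{align}
A test function can thus be arbitrarily negative on a small set at little cost. This is the origin of the exceptional set in part 3, and Section \ref{sec:trig} shows that this set cannot be omitted.
\item Corollary \ref{cor:four} requires no convexity. It applies to any network architecture whose final linear layer is unrestricted.
\end{enumerate}

\begin{remark}
In \cite{BDKRW} the objective takes the value $+\infty$ on some inadmissible functions. This can happen only if $R_\alpha(Q\|P)=\infty$. Our derivation of \eqref{eq:approx} from exactness uses only pairs with finite divergence, so the two conventions give the same exact spaces.
\end{remark}

\section{Statistical Estimation of R\'enyi Divergences}

Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be two independent iid sequences with laws $Q$ and $P$, and let $Q_n,P_n$ be the empirical measures of the first $n$ terms. Given classes $\Phi_n\subset\M(\Omega)$, define
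\begin{align}\label{eq:est}
\widehat R^n_\alpha=\sup_{\phi\in\Phi_n}J_\alpha^{Q_n,P_n}[\phi].
\end{align}
We call this estimator \emph{universally consistent} if $\widehat R_\alpha^n\to R_\alpha(Q\|P)$ in probability for all $Q,P\in\mathcal P(\Omega)$, including the pairs with infinite divergence.

Two sequences govern its behavior: a ratio $\epsilon_n$ of complexity to sample size, and a bound $B_n\in(0,\infty]$ on the oscillation of the functions in $\Phi_n$. The relevant growth condition is
\begin{align}\label{eq:growth}
\begin{cases}
\text{no restriction on }B_n&\text{if }0<\alpha<1,\\
\limsup_n B_n/\log(1/\epsilon_n)<\infty&\text{if }\alpha\in\{0,1\},\\
\limsup_n\epsilon_n\,e^{\max\{\alpha,1-\alpha\}B_n}<\infty&\text{if }\alpha\notin[0,1].
\end{cases}
\end{align}

\subsection{Neural Network Estimators}

A shallow network of width $k$ on $\R^m$ with activation $\sigma$ is a function
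\[
x\mapsto b_0+\sum_{i=1}^kc_i\,\sigma(w_i\cdot x+b_i).
\]
We place no restriction on the parameters. The following two results are proved in Section \ref{sec:NN_proof}.

\begin{lemma}\label{lem:shallow}
If $\sigma$ is uniformly continuous and not affine, then the bounded shallow networks of arbitrary width form an $\alpha$-exact space for every $\alpha\in\R$.
\end{lemma}

\begin{theorem}[Sharp Conditions for Universal Consistency]\label{thm:NN}
Let $\alpha\in\R$, $\Omega=\R^m$, $k_n\ge1$ and $B_n\in(0,\infty]$. Let $\Phi_n$ consist of the functions
\[
\clip(\phi)=\max\{-B_n/2,\min\{\phi,B_n/2\}\},
\]
where $\phi$ is a shallow ReLU network of width $k_n$. Put
\begin{align}
\epsilon_n=\frac{v_m(k_n)}n,\qquad v_m(k)=\begin{cases}k&\text{if }m=1,\\ k\log(ek)&\text{if }m\ge2.\end{cases}
\end{align}
Then \eqref{eq:est} is universally consistent if and only if $k_n\to\infty$, $B_n\to\infty$, $\epsilon_n\to0$ and \eqref{eq:growth} holds.
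\end{theorem}

For $0<\alpha<1$ one may take $B_n=\infty$, that is, omit the clipping. For $\alpha>1$ the allowed range is $B_n\le\alpha^{-1}\log(1/\epsilon_n)+O(1)$, boundary case included.

For comparison, Theorem 4.6 of \cite{BDKRW} sends $n\to\infty$ with the network family held fixed. Its application there to ReLU networks on $\R^m$ uses three hidden layers and everywhere finite moment generating functions, and shallower networks are left open in \cite[Remark 6.1]{BDKRW}. Lemma \ref{lem:shallow} also supplies the variational identity that is needed to apply that theorem with one hidden layer.

\subsection{Consistency for General Function Classes}

The sufficiency half of Theorem \ref{thm:NN} uses only the following properties.

\begin{assumption}\label{ass}
The classes $\Phi_n\subset\M(\Omega)$ satisfy:
\begin{enumerate}
\item Each $\Phi_n$ has a countable subset such that every member of $\Phi_n$ is the pointwise limit of a sequence from that subset.
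\item The sets $\{\phi>y\}$, $\phi\in\Phi_n$, $y\in\R$, form a class of VC dimension at most $V_n\in\mathbb Z^+$, and $\epsilon_n=V_n/n\to0$.
\item $\sup\phi-\inf\phi\le B_n$ for all $\phi\in\Phi_n$, and \eqref{eq:growth} holds.
\item The set $\bigcup_N\bigcap_{n\ge N}\Phi_n$ is $\alpha$-exact.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:consistency}
On any measurable space and for any $\alpha\in\R$, Assumption \ref{ass} implies that \eqref{eq:est} is universally consistent.
\end{theorem}

The proof, in Section \ref{sec:cons_proof}, compares the empirical objective directly with the true divergence. It needs no uniform law of large numbers for the functions $e^{\alpha\phi}$, and this is why tail assumptions can be dropped.

\section{Examples}\label{sec:examples}

\subsection{Example: Polynomials}\label{sec:poly}

The polynomials on $\R^m$ are $\alpha$-exact if and only if $\alpha\notin[0,1]$. No moments of $Q$ or $P$ are required.

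Let $\alpha>1$, let $f$ be bounded and continuous, and let $\rho,\delta>0$. Choose a polynomial $p$ with $f-\delta\le p\le f$ on $\{|x|\le2\rho\}$, and put
\[
g(x)=p(x)-\left(\frac{|x|^2}{2\rho^2}\right)^N.
\]
For large $N$ we have $g\le f$ everywhere and $g\ge f-2\delta$ on $\{|x|\le\rho\}$. By \eqref{eq:neg},
\[
\int\ell_\alpha(g-f)\,d\lambda\le2\delta+\frac{\lambda(|x|>\rho)}{\alpha(\alpha-1)},
\]
which is arbitrarily small. The bounded continuous functions are exact, so part 1 of Theorem \ref{thm:main} applies. The orders $\alpha<0$ follow by symmetry.

For $0\le\alpha\le1$, let $\lambda$ be a Cauchy law on a coordinate axis. Every $\lambda$-integrable polynomial is constant on that axis, so the condition in part 2 fails.

\subsection{Example: Trigonometric Polynomials with Sparse Spectrum}\label{sec:trig}

Let $\Omega=\R/2\pi\mathbb Z$. Choose any integers $N_d>d+1$, and let $\Gamma$ be the span of $\cos kx$ and $\sin kx$ for $k$ in
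\[
\{jN_d+l:\ d\ge1,\ 1\le j\le d,\ |l|\le d\}.
\]
The $N_d$ may grow as fast as we like, so this set can have density zero. Nevertheless $\Gamma$ is $\alpha$-exact for all $\alpha\notin[0,1]$. The construction adapts a device from the theory of Menshov spectra \cite{KO}.

Let $\alpha>1$. By Corollary \ref{cor:bounded} the space of all trigonometric polynomials is exact, so it suffices to verify \eqref{eq:approx} for a trigonometric polynomial $f$. After adding a constant, we may take $f\ge0$. Let $K_d\ge0$ be the Fej\'er kernel of degree $d$, with constant term $1$. For $d\ge\deg f$ the function
\[
g_\theta(x)=f(x)\bigl(1-K_d(N_dx-\theta)\bigr)
\]
lies in $\Gamma$ and is at most $f$. By \eqref{eq:neg} and Fubini's theorem,
\[
\int_0^{2\pi}\!\!\int\ell_\alpha(g_\theta-f)\,d\lambda\,d\theta\le\int_0^{2\pi}\min\left\{\|f\|_\infty K_d(\theta),\frac1{\alpha(\alpha-1)}\right\}d\theta .
\]
The right side tends to $0$ as $d\to\infty$, because $K_d\to0$ almost everywhere. This proves \eqref{eq:approx}.

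Now let $P$ be uniform and $dQ=(1+\cos x)dP$. Every $g\in\Gamma$ has mean zero under both measures. Jensen's inequality gives $\sup_{g\in\Gamma}J^{Q,P}_\alpha[g]=0$ for $0\le\alpha\le1$, whereas this supremum equals $R_\alpha(Q\|P)$ for every $\alpha>1$.

\subsection{Example: Exactness at Order One but Not Between Zero and One}\label{sec:tree}

Let $\Omega$ be the set of finite binary strings. Let $f_1,f_2,\dots$ list the finitely supported rational-valued functions, each infinitely often. They form an exact set, since they are uniformly dense in a determining linear space. For an infinite binary sequence $\theta$, write $\theta|j$ for its first $j$ digits. If $\theta$ begins with $i\ge1$ zeros followed by a one, define
\[
u_\theta=\sum_{j>2i}j^2\,1_{\{\theta|j\}},\qquad g_\theta=f_i-u_\theta .
\]
Let $\Gamma$ be the span of all the $g_\theta$.

Fix $\lambda$ and $i$, and choose the remaining digits of $\theta$ by fair coin tosses. The expectation of $\int u_\theta\,d\lambda$ is at most $\sum_{j>2i}j^22^{i+1-j}$, which tends to $0$ as $i\to\infty$. Since $\ell_1(-u)\le u$ for $u\ge0$, condition \eqref{eq:approx} holds with $\alpha=1$ for every function in the list. Hence $\Gamma$ is $1$-exact.

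Next let $0<\alpha<1$, and let $\lambda$ give mass $4^{-j}/2$ to each string of length $j\ge0$. Distinct sequences share only finitely many initial segments. So for every nonzero $g\in\Gamma$ there are $\theta$ and $c\ne0$ with $g(\theta|j)=cj^2$ for all large $j$. Since $\ell_\alpha$ grows exponentially in both directions, $\Gamma_\lambda=\{0\}$, and $\Gamma$ is not $\alpha$-exact.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the Characterization}\label{sec:main_proof}

We work with the functional
\begin{align}
F^{Q,P}[g]=\int\chi_{\alpha-1}(g)\,dQ-\int\chi_\alpha(g)\,dP,
\end{align}
set to $-\infty$ for inadmissible $g$. After a change of variables this is the Legendre objective \cite{NWJ} for a power divergence, and \eqref{eq:gap} below is the familiar Bregman form of its optimality gap \cite{SSK}. Let $T=\chi_{\alpha(\alpha-1)}$, extended by continuity to $[-\infty,\infty]$. We omit the superscripts on $F$ and $J_\alpha$ when the measures are clear.

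\begin{lemma}\label{lem:basic}
Let $\alpha\in\R$.
\begin{enumerate}
\item For admissible $g$ we have $\max_{c\in\R}F[g+c]=T(J_\alpha[g])$. If $\Lambda_\alpha^P[g]=0$ and $J_\alpha[g]>\rho$, then $F[g+(\alpha-1)\rho]>T(\rho)$.
\item For $s\in\{\alpha-1,\alpha\}$, $\tau>0$ and $x\in\R$,
\begin{align}\label{eq:compare}
|\chi_s(x)|\le\tau e^{|s|\tau}+\frac{\ell_\alpha(x)}{1-e^{-\tau}} .
\end{align}
The property $\ell_\alpha(g)\in L^1(\lambda)$ is preserved when a bounded function is added to $g$.
\item If $dQ=e^{g^*}dP$ with $g^*\in\M_b(\Omega)$, then for all $g\in\M(\Omega)$
\begin{align}\label{eq:gap}
F[g]=T(R_\alpha(Q\|P))-\int\ell_\alpha(g-g^*)\,e^{\alpha g^*}dP .
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
1) Shift $g$ so that $\Lambda^P_\alpha[g]=0$, and write $J=J_\alpha[g]$. Then $F[g+c]=\chi_{\alpha-1}(J+c)-\chi_\alpha(c)$. Its derivative in $c$ is $e^{(\alpha-1)c}(e^{(\alpha-1)J}-e^c)$, so the maximum is at $c=(\alpha-1)J$. Both claims now follow from the identity
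\[
\chi_{\alpha-1}(\alpha\rho)-\chi_\alpha((\alpha-1)\rho)=T(\rho)
\]
and the strict monotonicity of $\chi_{\alpha-1}$.

2) For both values of $s$ we have $|\ell_\alpha'(y)|\ge(1-e^{-\tau})e^{sy}$ when $|y|\ge\tau$. Integration gives \eqref{eq:compare}. Thus $\ell_\alpha(g)$ is integrable exactly when $\chi_{\alpha-1}(g)$ and $\chi_\alpha(g)$ both are. This property is stable under bounded perturbations because
\begin{align}\label{eq:add}
\chi_s(x+y)=\chi_s(y)+e^{sy}\chi_s(x).
\end{align}

3) We have $e^{(\alpha-1)g^*}dQ=e^{\alpha g^*}dP$. Hence \eqref{eq:add} gives
\[
F[g]=F[g^*]-\int\ell_\alpha(g-g^*)e^{\alpha g^*}dP,
\]
and by part 2 both sides are $-\infty$ if $g$ is inadmissible. So $g^*$ maximizes $F$, and $F[g^*]=T(R_\alpha(Q\|P))$ by part 1 and \eqref{eq:known}.
\end{proof}

By part 1 of the lemma, $\Gamma$ is $\alpha$-exact if and only if
\begin{align}\label{eq:Fexact}
\sup_{g\in\Gamma,\,c\in\R}F^{Q,P}[g+c]=T(R_\alpha(Q\|P))\quad\text{for all }Q,P.
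\end{align}
The inequality $\le$ in \eqref{eq:Fexact} always holds.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We divide the argument into four steps.

\medskip\noindent
1) \emph{Part 1.} Suppose $\Gamma$ is exact. Given $\lambda$ and $f$, let $P$ and $Q$ have $\lambda$-densities proportional to $e^{-\alpha f}$ and $e^{(1-\alpha)f}$. Then $dQ=e^{g^*}dP$ with $g^*-f$ constant, and $e^{\alpha g^*}dP$ is a positive multiple of $d\lambda$. So \eqref{eq:gap} and \eqref{eq:Fexact} give \eqref{eq:approx}.

Conversely, suppose \eqref{eq:approx} holds for all $\lambda$ and all $f$ in an exact set $\Gamma_0\subset\M_b(\Omega)$. It then holds for all $f\in\Gamma_0+\R$. Given $Q,P$ and such an $f$, put $\lambda=(Q+P)/2$ and choose $g_j\in\Gamma+\R$ with $\int\ell_\alpha(g_j-f)d\lambda\to0$. Let $s\in\{\alpha-1,\alpha\}$. Sending $j\to\infty$ and then $\tau\to0$ in \eqref{eq:compare} shows that $\chi_s(g_j-f)\to0$ in $L^1(\lambda)$. By \eqref{eq:add}, $\chi_s(g_j)\to\chi_s(f)$ in $L^1(\lambda)$, and so $F[g_j]\to F[f]$. Taking the supremum over $f$ proves \eqref{eq:Fexact}.

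\medskip\noindent
2) \emph{Necessity in part 2.} For $0\le\alpha\le1$ the function $\ell_\alpha$ is convex and nonnegative, with a single zero. Hence $|x|\le C(1+\ell_\alpha(x))$. Given $\lambda,\mu,\nu$ as in the statement, choose $A$ with $\mu(A)>\nu(A)$. By part 1, for each $N$ there are $g\in\Gamma$ and $c\in\R$ with $\int\ell_\alpha(g+c-N1_A)d\lambda\le1$. Then $g\in\Gamma_\lambda$, and the boundedness of the densities gives
\[
\int g\,d\mu-\int g\,d\nu\ge N(\mu(A)-\nu(A))-C'
\]
with $C'$ independent of $N$. Let $N\to\infty$.

\medskip\noindent
3) \emph{Necessity in part 3.} Take a countable algebra that generates $\M$. List the functions $N1_A$, with $N\in\mathbb Z^+$ and $A$ in this algebra, as $f_1,f_2,\dots$. By part 1 there are $g_i\in\Gamma$ and $c_i\in\R$ such that $w_i=g_i+c_i-f_i$ satisfies
\[
\int\ell_\alpha(w_i)\,d\lambda<\min\{1,\,2^{-i}\delta\,\ell_\alpha(-1)\}.
\]
Put $E=\bigcup_i\{w_i<-1\}$. Markov's inequality gives $\lambda(E)<\delta$, and each $g_i$ lies in $\Gamma_{\lambda,E}$. Since $e^x\le C(1+\ell_\alpha(x))$, we also have $\int e^{w_i}d\lambda\le2C$. If $\mu,\nu$ satisfy \eqref{eq:pairs}, then $\int w_i\,d\mu\ge-1$, and \eqref{eq:entropy} yields
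\[
\int g_i\,d\mu-\int g_i\,d\nu\ge\int f_i\,d(\mu-\nu)-1-R(\nu\|\lambda)-\log(2C).
\]
If $\mu\ne\nu$, then $\mu(A)>\nu(A)$ for some $A$ in the algebra. The right side is therefore unbounded above in $i$.

\medskip\noindent
4) \emph{Sufficiency in parts 2 and 3.} Fix $\lambda$. In part 3, also fix $\delta$ and the corresponding set $E$. Define
\[
h(x,\omega)=\begin{cases}\ell_\alpha(x)&\text{in part 2},\\ \ell_\alpha(x^+)+x^-1_{E^c}(\omega)&\text{in part 3},\end{cases}
\qquad
\Gamma'=\begin{cases}\Gamma_\lambda&\text{in part 2},\\ \Gamma_{\lambda,E}&\text{in part 3}.\end{cases}
\]
We suppress $\omega$ from the notation. For $\alpha>1$ the function $\ell_\alpha$ is convex and increasing on $[0,\infty)$, so $h$ is convex in $x$ in both cases. Moreover $0\le h(x)\le e^{a|x|}-1$ with $a=\alpha+1$, and $h(g)\in L^1(\lambda)$ for every $g\in\Gamma'$. Consider
\[
H(v)=\inf_{g\in\Gamma,\,c\in\R}\int h(g+c-v)\,d\lambda,\qquad v\in\M_b(\Omega).
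\]
It suffices to show that $H\equiv0$. In part 2 this is \eqref{eq:approx}. In part 3, \eqref{eq:neg} gives $\ell_\alpha\le h+1_E/(\alpha(\alpha-1))$, so the infimum in \eqref{eq:approx} is at most $\delta/(\alpha(\alpha-1))$, with $\delta$ arbitrary.

The functional $H$ is convex because $\Gamma$ is. Since $0\in\Gamma$, it vanishes on constants and satisfies
\begin{align}\label{eq:Hbound}
0\le H(v)\le\int(e^{a|v|}-1)\,d\lambda .
\end{align}
It is thus continuous in the supremum norm and has a subgradient at every point. Suppose $H(f)>0$, and let $L$ be a subgradient at $f$. With $K=L(f)-H(f)$ we have
\begin{align}\label{eq:subgrad}
L(v)\le H(v)+K,\qquad v\in\M_b(\Omega).
\end{align}
Taking $v=0$ gives $L(f)\ge H(f)>0$. Taking arbitrary constants gives $L(1)=0$. Taking $v=\pm t1_A$ gives
\[
|L(1_A)|\le\frac{K+e^{at}\lambda(A)}t,\qquad t>0 .
\]
Hence $L(1_A)\to0$ as $\lambda(A)\to0$. So $A\mapsto L(1_A)$ is a countably additive signed measure, absolutely continuous with respect to $\lambda$. It represents $L$, because simple functions are dense in $\M_b(\Omega)$. By the Jordan decomposition,
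\[
L(v)=b\int v\,d(\mu-\nu)
\]
for some $b>0$ and mutually singular probability measures $\mu,\nu\ll\lambda$.

Let $g\in\Gamma'$, and let $g^N$ be its truncation to $[-N,N]$. The difference $g-g^N$ lies between $0$ and $g$, so $h(g-g^N)\le h(g)$. Dominated convergence gives $H(g^N)\le\int h(g-g^N)d\lambda\to0$. By \eqref{eq:subgrad},
\begin{align}\label{eq:Wfinite}
\limsup_{N\to\infty}\int g^Nd(\mu-\nu)\le K/b,\qquad g\in\Gamma'.
\end{align}

In part 2, put $\lambda'=(\lambda+\mu+\nu)/3$. Both $\mu$ and $\nu$ have bounded $\lambda'$-densities, and $\Gamma_{\lambda'}\subset\Gamma_\lambda\cap L^1(\mu+\nu)$. Thus \eqref{eq:Wfinite} gives $W^{\Gamma_{\lambda'}}(\mu,\nu)\le K/b$, contrary to the hypothesis.

In part 3, we check that $\mu$ and $\nu$ satisfy \eqref{eq:pairs}. For measurable $A\subset E$ and $t>0$, the choice $g=0$, $c=0$ shows that $H(t1_A)=0$. Then \eqref{eq:subgrad} forces $L(1_A)\le0$, and so $\mu(E)=0$. Next let $u=d\mu/d\lambda$ and $v=a^{-1}\log(1+\min\{u,N\})$. This function vanishes $\nu$-almost everywhere, and $H(v)\le1$ by \eqref{eq:Hbound}. Letting $N\to\infty$ in \eqref{eq:subgrad} gives
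\[
\int\log(1+u)\,d\mu\le a(1+K)/b,
\]
so $R(\mu\|\lambda)<\infty$. The same argument, with $u=d\nu/d\lambda$ and $-v$ in place of $v$, gives $R(\nu\|\lambda)<\infty$.

For $g\in\Gamma_{\lambda,E}$ we now have $g\in L^1(\mu)$ and $g^+\in L^1(\nu)$, so the integrals in \eqref{eq:Wfinite} converge to $\int g\,d\mu-\int g\,d\nu$. Hence $W^{\Gamma_{\lambda,E}}(\mu,\nu)\le K/b$, which is again a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bounded}]
Here $\Gamma_\lambda=\Gamma_{\lambda,E}=\Gamma$. The quantity $W^\Gamma(\mu,\nu)$ is $0$ if $\mu$ and $\nu$ agree on $\Gamma$, and is $\infty$ otherwise. For the first claim use part 2, part 3 with $E=\emptyset$, and symmetry. For the second use part 2 with $\lambda=(\mu+\nu)/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:four}]
Suppose $\Gamma$ is $\alpha$-exact and that, for some $s\neq0$ and $C<\infty$,
\begin{align}\label{eq:dom}
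\ell_\beta(x)\le C\ell_\alpha(sx),\qquad x\in\R.
\end{align}
Applying \eqref{eq:approx} to $sf$ and dividing the approximants by $s$ shows that $\Gamma$ is $\beta$-exact.

Every $\ell_\alpha$ is continuous, positive away from $0$, and asymptotic to $x^2/2$ at $0$. So \eqref{eq:dom} depends only on the two tails. One tail of $\ell_\alpha$ always grows exponentially. The other grows exponentially if $0<\alpha<1$, grows linearly if $\alpha\in\{0,1\}$, and has a finite positive limit if $\alpha\notin[0,1]$. Suppose $\beta$ is in the same one of these three groups as $\alpha$, or in a later one. Then \eqref{eq:dom} holds once the sign of $s$ aligns the exponential tails and $|s|$ is large. This leaves only the four sets in \eqref{eq:four}.

They are realized, in order, by $\{0\}$ on a two-point space, by the space in Section \ref{sec:poly}, by the space in Section \ref{sec:tree}, and by $\M_b(\Omega)$.
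\end{proof}

\subsection{Consistency Proof}\label{sec:cons_proof}

We need a localized VC inequality. It follows from the known technique of offset symmetrization \cite{LRS,ZH}, and we include the short proof.

\begin{lemma}\label{lem:VC}
Let $\mathcal A\subset\M$ be countable, with VC dimension at most $V\in\mathbb Z^+$. Let $\mu_n$ be the empirical measure of $n$ iid points with law $\mu$, let $D\in\M$, and let $0<\eta\le1$. Put $\epsilon=V/n$ and $\varphi(x)=3\epsilon\log(1+6x/\epsilon)$. Then each of
\[
\sup_{A\in\mathcal A}\{\mu(A\cap D)-(1+\eta)\mu_n(A\cap D)\},\qquad
\sup_{A\in\mathcal A}\{\mu_n(A\cap D)-(1+\eta)\mu(A\cap D)\}
\]
has expectation at most $\varphi(\mu(D))/\eta$.
\end{lemma}

\begin{proof}
Take a second, independent sample. Let $a_i$ and $a_i'$ be the indicators that the $i$th points of the two samples lie in $A\cap D$. By Jensen's inequality, both expectations are at most $n^{-1}\E\sup_A\sum_i(a_i'-(1+\eta)a_i)$. Exchanging the paired points according to independent uniform signs $\xi_i$ shows that this equals $n^{-1}\E\sup_AS_A$, where
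\[
S_A=\sum_{i=1}^n\left[(1+\eta/2)\,\xi_i(a_i'-a_i)-(\eta/2)(a_i'+a_i)\right].
\]
Condition on the samples. From $\cosh x\le e^{x^2/2}$ and $(a_i'-a_i)^2\le a_i'+a_i$ we get $\E_\xi e^{\eta S_A/3}\le1$. If $N$ of the $2n$ points lie in $D$, Sauer's lemma bounds the number of distinct indicator patterns by $\sum_{i\le V}\binom Ni\le(1+eN/V)^V$. Therefore
\[
\E_\xi\sup_AS_A\le\frac{3V}\eta\log(1+eN/V).
\]
Apply Jensen's inequality once more, using $\E N=2n\mu(D)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
Replacing $\Phi_n$ by $-\Phi_n$ replaces the traces of the superlevel sets on any finite set by their complements, and so preserves the VC dimension. By \eqref{eq:sym} we may therefore assume $\alpha>0$. Write $R_\alpha=R_\alpha(Q\|P)$.

If $\phi$ is admissible and lies in $\Phi_n$ for all large $n$, the law of large numbers gives $\liminf_n\widehat R^n_\alpha\ge J_\alpha^{Q,P}[\phi]$ almost surely. By exactness, $\liminf_n\widehat R_\alpha^n\ge R_\alpha$ almost surely. It remains to show that $\mathbb P(\widehat R_\alpha^n>\rho)\to0$ whenever $R_\alpha<\rho<\infty$.

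For this purpose we may replace $\Phi_n$ by its countable subset, which does not change the estimator. Let $\mathcal A_n$ consist of $\emptyset$ and the sets $\{\phi>y\}$ with $\phi\in\Phi_n$ and $y\in\mathbb Q$. On any finite set it has the same traces as the class of all superlevel sets. Lemma \ref{lem:VC}, with $D=\Omega$ and $\eta$ arbitrarily small, shows that
\[
\Delta_n=\sup_{A\in\mathcal A_n}|Q_n(A)-Q(A)|+\sup_{A\in\mathcal A_n}|P_n(A)-P(A)|\to0\quad\text{in probability}.
\]

We use a layer-cake formula of the kind that underlies the integral representations of $f$-divergences \cite{LV}. Since $\chi_s(x)=\int_0^\infty t^{s-1}(1_{e^x>t}-1_{t<1})dt$, every bounded $g$ satisfies
\begin{align}\label{eq:layer}
F^{Q,P}[g]=\int_0^\infty t^{\alpha-2}\left[Q(e^g>t)-tP(e^g>t)-(1-t)^+\right]dt .
\end{align}
For $(Q_n,P_n)$ the same formula holds for all $g\in\M(\Omega)$. Define
\[
G(t)=\sup_{A\in\M}\{Q(A)-tP(A)\}-(1-t)^+,\qquad
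G_n(t)=\sup_{A\in\mathcal A_n}\{Q_n(A)-tP_n(A)\}-(1-t)^+ .
\]
Then $G\ge0$, $G_n(t)\le\min\{1,t\}$ and $G_n(t)\le G(t)+(1+t)\Delta_n$. The supremum in $G(t)$ is attained at $\{q>tp\}$. If $g$ is the truncation of $\log(q/p)$ to $[-N,N]$, then \eqref{eq:layer} reads $F^{Q,P}[g]=\int_{e^{-N}}^{e^N}t^{\alpha-2}G(t)dt$. Consequently
\begin{align}\label{eq:Gint}
\int_0^\infty t^{\alpha-2}G(t)\,dt\le T(R_\alpha)<\infty .
\end{align}

Suppose $\widehat R_\alpha^n>\rho$. Take $\phi\in\Phi_n$ with $J_\alpha^{Q_n,P_n}[\phi]>\rho$, and shift it so that $\Lambda_\alpha^{P_n}[\phi]=0$. Then $\inf\phi\le0$, so $\phi\le B_n$. By Lemma \ref{lem:basic}, the function $g=\phi+(\alpha-1)\rho$ satisfies $F^{Q_n,P_n}[g]>T(\rho)$. Also $e^g\le M_n:=e^{(\alpha-1)\rho+B_n}$. Splitting \eqref{eq:layer} at $1/\tau$ and $\tau$, where $\tau\ge4$, we obtain
\begin{align}\label{eq:split}
0<T(\rho)-T(R_\alpha)\le\frac{\tau^{-\alpha}}\alpha+C_\tau\Delta_n+I_{n,\tau},\qquad
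I_{n,\tau}=\int_{\tau<t<M_n}t^{\alpha-2}G_n(t)\,dt ,
\end{align}
with $C_\tau$ depending only on $\tau$ and $\alpha$.

It now suffices to bound $I_{n,\tau}$ by the sum of two terms: a deterministic one, independent of $n$, that vanishes as $\tau\to\infty$, and one that tends to $0$ in probability as $n\to\infty$. Indeed, for a large fixed $\tau$ the probability of \eqref{eq:split} then tends to $0$. If $0<\alpha<1$, the bound $I_{n,\tau}\le\tau^{\alpha-1}/(1-\alpha)$ finishes the proof.

Let $\alpha\ge1$. Then $Q\ll P$. Write $r=dQ/dP$ and $D_s=\{r>s\}$, so that $G(t)=\int_t^\infty P(D_s)ds$ for $t\ge1$. Define the nonnegative random variables
\[
Z=\sup_{A\in\mathcal A_n}\{Q_n(A)-2Q(A)\},\qquad
Z_s=\sup_{A\in\mathcal A_n}\{P(A\cap D_s)-2P_n(A\cap D_s)\}.
\]
For $A\in\mathcal A_n$ and $t\ge4$, splitting the following integral at $t/4$ gives
\[
Q(A)=\int_0^\infty P(A\cap D_s)\,ds\le\frac t2P_n(A)+\int_0^\infty Z_s\,ds+G(t/4).
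\]
Hence $G_n(t)\le2G(t/4)+U_n$, where $U_n=Z+2\int_0^\infty Z_s\,ds$. It follows that
\[
I_{n,\tau}\le2\int_\tau^\infty t^{\alpha-2}G(t/4)\,dt+U_n\,\chi_{\alpha-1}(\log M_n).
\]
The first term vanishes as $\tau\to\infty$, by \eqref{eq:Gint}. For the second, Lemma \ref{lem:VC} with $\eta=1$ and $\epsilon=\epsilon_n$ gives
\[
\E U_n\le\varphi(1)+2\int_0^\infty\varphi(P(D_s))\,ds .
\]
We show that $\chi_{\alpha-1}(\log M_n)\,\E U_n\to0$, treating two cases.

\medskip\noindent
1) $\alpha>1$. By \eqref{eq:growth}, $\chi_{\alpha-1}(\log M_n)=O(\epsilon^{1/\alpha-1})$. Clearly $\varphi(1)=o(\epsilon^{1-1/\alpha})$. Since $r^\alpha\in L^1(P)$, the function $\psi(s)=s^\alpha P(D_s)$ is bounded and tends to $0$ at infinity. The substitution $s=\epsilon^{-1/\alpha}y$ gives
\[
\int_0^\infty\varphi(P(D_s))\,ds=3\epsilon^{1-1/\alpha}\int_0^\infty\log\left(1+6y^{-\alpha}\psi(\epsilon^{-1/\alpha}y)\right)dy .
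\]
The last integral tends to $0$ by dominated convergence, because $\log(1+Cy^{-\alpha})$ is integrable on $(0,\infty)$. So $\E U_n=o(\epsilon^{1-1/\alpha})$.

\medskip\noindent
2) $\alpha=1$. Here $\chi_0(\log M_n)=B_n=O(\log(1/\epsilon))$. Since $\varphi(x)\le\min\{\varphi(1),18x\}$ on $[0,1]$,
\[
\int_0^\infty\varphi(P(D_s))\,ds\le\epsilon^{-1/2}\varphi(1)+18\,G(\epsilon^{-1/2}).
\]
Finiteness of $R(Q\|P)$ gives $G(t)\le(\log t)^{-1}\int_{D_t}r\log r\,dP=o(1/\log t)$. So $\E U_n=o(1/\log(1/\epsilon))$.
\end{proof}

\subsection{Proofs for Shallow Networks}\label{sec:NN_proof}

\begin{proof}[Proof of Lemma \ref{lem:shallow}]
By uniform continuity, $\psi_t=\sigma(\cdot+t)-\sigma$ is bounded for every $t$. If every $\psi_t$ were constant, then $\sigma-\sigma(0)$ would be additive and continuous, hence linear. So some $\psi=\psi_t$ is bounded, continuous and nonconstant. For such a function, \cite[Theorem 5]{Hornik} states that a finite signed measure on $\R^m$ that annihilates $\psi(w\cdot x+b)$ for all $w,b$ is zero. The bounded shallow networks therefore form a determining linear space, and Corollary \ref{cor:bounded} applies.
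\end{proof}

The next lemma produces the logarithmic factor in $v_m$. A \emph{slab} is a set of the form $\{x:b<w\cdot x<b'\}$.

\begin{lemma}\label{lem:slabs}
For each $a\in\mathbb Z^+$ there are $c>0$ and $k_0$ with the following property. Let $k\ge k_0$, and draw $N\le a\,v_m(k)$ independent uniform points in $[0,1]^m$. With probability at least $c$ there is a union $S$ of at most $k/4$ slabs that contains none of the points and covers volume at least $c$ of the cube. The set $S$ can be chosen from a deterministic finite list.
\end{lemma}

\begin{proof}
Take $k\ge8$, so that $\lfloor k/4\rfloor\ge k/8$. If $m=1$, divide $[0,1]$ into $2ak$ equal open intervals. At least $ak$ of them are empty, and any $\lfloor k/4\rfloor$ of these have total length at least $1/(16a)$.

Let $m\ge2$. Put $w=1/(8ak)$, $\pi=(1-w)^N$ and $M=\lceil1/\pi\rceil$. Then $\pi\ge e^{-2wN}\ge(ek)^{-1/4}$ and $1\le M\pi\le2$. Consider the slabs
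\[
\left\{x:\ iw<x_2-\frac{j\,x_1}{4M}<(i+1)w\right\},\qquad 0\le i<4ak,\quad0\le j<M .
\]
Each meets the cube in volume $w$, and so is empty with probability $\pi$. Two slabs with different $j$ overlap within the cube in volume at most $4Mw^2$. The probability that both are empty is thus at most
\[
(1-2w+4Mw^2)^N\le\pi^2e^{16NMw^2}\le2\pi^2
\]
for large $k$, because $NMw^2=O(k^{-3/4}\log k)$.

Almost every point $x$ of the cube with $1/4<x_2<1/2$ lies in exactly one slab for each $j$. The number $\zeta$ of empty slabs containing $x$ satisfies $\E\zeta=M\pi\ge1$ and $\E\zeta^2\le M\pi+2M^2\pi^2\le10$. By the Cauchy--Schwarz inequality, $\mathbb P(\zeta>0)\ge1/10$. The volume of the cube covered by empty slabs therefore has mean at least $1/40$. Being at most $1$, it is at least $1/80$ with probability at least $1/80$.

The expected number of empty slabs is $4akM\pi\le8ak$, so their number exceeds $1280ak$ with probability at most $1/160$. With probability at least $1/160$, then, there are at most $1280ak$ empty slabs and they cover volume at least $1/80$. Divide them into $10240a$ groups of size at most $\lfloor k/4\rfloor$. One group covers volume at least $1/(80\cdot10240a)$.
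\end{proof}

A slab is the positivity set of a nonnegative tent function made from three ReLU units. Hence the set in Lemma \ref{lem:slabs} has the form $S=\{\phi_S>0\}$, where $\phi_S$ is a network of width at most $3k/4$ with $0\le\phi_S\le1$.

\begin{proof}[Proof of Theorem \ref{thm:NN}]
For sufficiency we verify Assumption \ref{ass}. Rational parameters give item 1. Clipping creates no new superlevel sets. On a line, a network of width $k$ has at most $k+1$ affine pieces, so its superlevel sets are unions of at most $k+1$ intervals. For $m=1$ this bounds the VC dimension by $2k+2$. For $m\ge2$ we use the theorem of \cite{BHLM} that thresholded ReLU networks with $W$ parameters and $L$ layers have VC dimension $O(WL\log W)$; here $L=2$ and $W=(m+2)k+1$. In both cases we may take $V_n=\lceil C_mv_m(k_n)\rceil$. Constant factors in $\epsilon_n$ do not affect \eqref{eq:growth}, so items 2 and 3 hold. Every bounded shallow network lies in $\Phi_n$ for all large $n$, so Lemma \ref{lem:shallow} gives item 4.

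For necessity, assume universal consistency. We establish the four conditions in turn.

\medskip\noindent
1) $B_n\to\infty$. We always have $\widehat R_\alpha^n\le B_n$, and mutually singular measures have infinite divergence.

\medskip\noindent
2) $k_n\to\infty$. Otherwise $k_n=k$ along a subsequence. On $2k+4$ consecutive points of a line, let $P$ have weights proportional to $1,2,1,2,\dots$ and let $Q$ have weights proportional to $2,1,2,1,\dots$. Then $g^*=\log(dQ/dP)$ alternates between $\log2$ and $-\log2$. For $g\in\Phi_n+\R$, the set $\{g>0\}$ meets the line in at most $k+1$ intervals, so $|g-g^*|\ge\log2$ at one of the points.

Almost surely $Q_n\to Q$ and $P_n\to P$. Applying \eqref{eq:gap} to $(Q_n,P_n)$, we find $c>0$ such that $T(\widehat R_\alpha^n)\le T(R_\alpha(Q_n\|P_n))-c$ for all large $n$ in the subsequence. Since $R_\alpha(Q_n\|P_n)\to R_\alpha(Q\|P)<\infty$, this contradicts consistency.

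\medskip\noindent
3) $\epsilon_n\to0$. Otherwise there is $a\in\mathbb Z^+$ with $n\le a\,v_m(k_n)$ along a subsequence. Let $Q=P$ be uniform on the cube, and apply Lemma \ref{lem:slabs} to $Y_1,\dots,Y_n$. With probability at least $c$ we obtain a set $S$. When $B_n\ge2$ and $t$ is large, $\clip(t\phi_S)$ vanishes at every $Y_i$ and is at least $1_S$ at every $X_i$. Therefore
\[
\chi_{\alpha-1}(\widehat R_\alpha^n)\ge Q_n(S)\,\chi_{\alpha-1}(1).
\]
Given the $Y_i$, Chebyshev's inequality shows that $Q_n(S)\ge c/2$ with probability $1-O(1/n)$. So $\widehat R_\alpha^n$ does not tend to $0$ in probability, a contradiction.

\medskip\noindent
4) Condition \eqref{eq:growth}. Since $\Phi_n=-\Phi_n$, we need only consider $\alpha\ge1$.

First, $B_n<\infty$ for all large $n$. To see this, let $Q=P$ be uniform on the cube. Almost surely some thin slab contains $X_1$ and no $Y_i$ with $i\le n$. If $B_n=\infty$ and $k_n\ge3$, large multiples of its tent function give $\widehat R_\alpha^n=\infty$.

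Define $\gamma(\epsilon)=\epsilon^{1-1/\alpha}$ if $\alpha>1$, and $\gamma(\epsilon)=1/\log(1/\epsilon)$ if $\alpha=1$. As $\epsilon\to0$ we have $\gamma(\epsilon)\to0$ and $\gamma(\epsilon)/\epsilon\to\infty$. Suppose that \eqref{eq:growth} fails. Then $\limsup_n\gamma(\epsilon_n)\chi_{\alpha-1}(B_n)=\infty$. We can thus choose $n_1<n_2<\cdots$ so that $p_j=\epsilon_{n_j}$ and $q_j=2^{-j}\gamma(p_j)$ satisfy
\begin{align}\label{eq:pq}
p_j\le q_j\le2^{-j-1},\qquad q_j\,\chi_{\alpha-1}(B_{n_j})\ge j .
\end{align}
Put $p_0=1-\sum_{j\ge1}p_j$ and $q_0=1-\sum_{j\ge1}q_j$; both are at least $1/2$. Let $P$ and $Q$ have the constant densities $p_j$ and $q_j$ on the cubes
\[
C_j=[2j,2j+1]\times[0,1]^{m-1},\qquad j\ge0.
\]
For $j\ge1$ we have $q_j^\alpha p_j^{1-\alpha}=2^{-j\alpha}$ if $\alpha>1$, and $0\le q_j\log(q_j/p_j)\le2^{-j}$ if $\alpha=1$. Hence $R_\alpha(Q\|P)<\infty$.

Let $n=n_j$ with $j$ large. The number of points $Y_i$, $i\le n$, in $C_j$ has mean $v_m(k_n)$, so it is at most $2v_m(k_n)$ with probability at least $1/2$. Given their number, these points are independent and uniform in $C_j$. Apply Lemma \ref{lem:slabs} in $C_j$ with $a=2$. With probability at least $c/2$ we obtain $S$ such that $S'=S\cap C_j$ contains no $Y_i$ and $Q(S')\ge cq_j$. The network
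\[
\phi(x)=\phi_S(x)-\ReLU(2j-x_1)-\ReLU(x_1-2j-1)
\]
has width at most $3k_n/4+2\le k_n$. It equals $\phi_S$ on $C_j$ and is nonpositive on the other cubes. For large $t$, therefore, $\clip(t\phi-B_n/2)=B_n1_{S'}-B_n/2$ at all sample points. This gives
\[
\chi_{\alpha-1}(\widehat R_\alpha^n)\ge Q_n(S')\,\chi_{\alpha-1}(B_n).
\]
We have $nq_j\ge v_m(k_n)\to\infty$. Given the $Y_i$, Chebyshev's inequality shows that $Q_n(S')\ge cq_j/2$ with probability at least $1-4/(cnq_j)$. By \eqref{eq:pq}, for all large $j$,
\[
\mathbb P\left(\chi_{\alpha-1}(\widehat R_\alpha^{n_j})\ge cj/2\right)\ge c/4 .
\]
This is incompatible with convergence to the finite value $R_\alpha(Q\|P)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BHLM} P.~L. Bartlett, N.~Harvey, C.~Liaw and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20, 2019.

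\bibitem{MINE} M.~I. Belghazi, A.~Baratin, S.~Rajeswar, S.~Ozair, Y.~Bengio, A.~Courville and R.~D. Hjelm. Mutual information neural estimation. \emph{ICML}, 2018.

\bibitem{fGamma} J.~Birrell, P.~Dupuis, M.~A. Katsoulakis, Y.~Pantazis and L.~Rey-Bellet. $(f,\Gamma)$-divergences: interpolating between $f$-divergences and integral probability metrics. \emph{J. Mach. Learn. Res.} 23, 2022.

\bibitem{BDKRW} J.~Birrell, P.~Dupuis, M.~A. Katsoulakis, L.~Rey-Bellet and J.~Wang. Variational representations and neural network estimation of R\'enyi divergences. \emph{SIAM J. Math. Data Sci.} 3, 2021. Numbering follows arXiv:2007.03814.

\bibitem{FSR} J.~Birrell, Y.~Pantazis, P.~Dupuis, M.~A. Katsoulakis and L.~Rey-Bellet. Function-space regularized R\'enyi divergences. \emph{ICLR}, 2023. arXiv:2210.04974.

\bibitem{CP} M.~Ceylan and D.~J. Pr\"omel. Distributionally robust approximation property of neural networks. arXiv:2510.09177, 2025.

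\bibitem{DV} M.~D. Donsker and S.~R.~S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, IV. \emph{Comm. Pure Appl. Math.} 36, 1983.

\bibitem{DE} P.~Dupuis and R.~S. Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.

\bibitem{DM} P.~Dupuis and Y.~Mao. Formulation and properties of a divergence used to compare probability measures without absolute continuity. \emph{ESAIM Control Optim. Calc. Var.} 28, 2022.

\bibitem{vEH} T.~van Erven and P.~Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inform. Theory} 60, 2014.

\bibitem{FL} A.~Farag\'o and G.~Lugosi. Strong universal consistency of neural network classifiers. \emph{IEEE Trans. Inform. Theory} 39, 1993.

\bibitem{Hornik} K.~Hornik. Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks} 4, 1991.

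\bibitem{KVA} B.~D. Kim, L.~R. Varshney and D.~Alabi. Optimal guarantees for auditing R\'enyi differentially private machine learning. arXiv:2605.21938, 2026.

\bibitem{KO} G.~Kozma and A.~Olevskii. Menshov representation spectra. \emph{J. Anal. Math.} 84, 2001.

\bibitem{LRS} T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.

\bibitem{LV} F.~Liese and I.~Vajda. On divergences and informations in statistics and information theory. \emph{IEEE Trans. Inform. Theory} 52, 2006.

\bibitem{LC} S.~Liu and K.~Chaudhuri. The inductive bias of restricted $f$-GANs. arXiv:1809.04542, 2018.

\bibitem{MS} D.~McAllester and K.~Stratos. Formal limitations on the measurement of mutual information. \emph{AISTATS}, 2020.

\bibitem{NWJ} X.~Nguyen, M.~J. Wainwright and M.~I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. \emph{IEEE Trans. Inform. Theory} 56, 2010.

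\bibitem{vN} T.~D.~H. van Nuland. Noncompact uniform universal approximation. arXiv:2308.03812, 2023.

\bibitem{SE} J.~Song and S.~Ermon. Understanding the limitations of variational mutual information estimators. \emph{ICLR}, 2020.

\bibitem{SG} S.~Sreekumar and Z.~Goldfeld. Neural estimation of statistical divergences. \emph{J. Mach. Learn. Res.} 23, 2022.

\bibitem{SK} S.~Sreekumar and K.~Kato. Deviation inequalities for R\'enyi divergence estimators via variational expression. arXiv:2508.09382, 2025.

\bibitem{SSK} M.~Sugiyama, T.~Suzuki and T.~Kanamori. Density-ratio matching under the Bregman divergence: a unified framework of density-ratio estimation. \emph{Ann. Inst. Statist. Math.} 64, 2012.

\bibitem{ZH} N.~Zhivotovskiy and S.~Hanneke. Localization of VC classes: beyond local Rademacher complexities. \emph{Theoret. Comput. Sci.} 742, 2018.

\end{thebibliography}

\end{document}
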